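# On a short proof of the convergence of the Greedy Rank-One Update Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Ammar, Chinesta and Falcó on the Greedy Rank-One Update Algorithm, with exact rank-one minimization, for real linear systems with an invertible matrix. Convergence follows from a single inequality, obtained by comparing the greedy update with the damped entries of the current error. The same inequality gives an explicit geometric rate. We recover every assertion of the theorem, with one necessary correction: if the algorithm terminates, its last angle is zero. A weighted form of the argument gives the optimal one-step bound for the angles in terms of the condition number and the tensor dimensions.

## 1 Introduction

In [1], Ammar, Chinesta and Falcó study an algorithm that solves an invertible system $A\mathbf u=\mathbf f$ by adding, at each step, the rank-one tensor that most reduces the residual. Their Theorem 1 states that the residual norms decrease strictly, that the rank-one series converges to $A^{-1}\mathbf f$, and that the relative residual is a product of sines. They rewrite each step as a maximal correlation problem over a normalized dictionary, and then use three auxiliary lemmas to show that the residuals form a Cauchy sequence. This type of argument goes back to Jones [5]; see also Le Bris, Lelièvre and Maday [7].

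Shorter arguments are available in finite dimension, where geometric convergence is known. The simplest that we know is the one of Mallat and Zhang [10] for Matching Pursuit. It also passes to the maximal correlation problem, and then bounds the correlation from below by compactness of the unit sphere. Cancès, Ehrlacher and Lelièvre [3, Theorem 4.1] obtain a geometric rate for strongly convex energies by equivalence of norms. One may also compare the greedy step with a step of coordinate descent and repeat the analysis of Leventhal and Lewis [8, Theorems 3.4 and 3.6], or that of Griebel and Oswald [4]. The route through [8] combines the exact line search formula, a weighting by the column norms of $A$, and a lower bound for the gradient.

The aim of this note is to do without these intermediate steps. We split the current *error* into its entries, each of which is a rank-one tensor, and use a fixed multiple of each entry as a competitor for the greedy update. The images of the entries under $A$ add up to the residual. Hence, when the squared residuals of the competitors are added, the cross term is known exactly, and the contraction can be read off. The convergence proof needs no dictionary, correlation estimate, line search or limiting argument. Compactness serves only to show that the algorithm is well defined.

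Bounding a greedy step by an average of competitors is an old idea. It is related to Maurey's sampling argument [11] and was used for relaxed greedy algorithms by Jones [6] and Barron [2]. Its closest uses to ours are those of Shalev-Shwartz, Gonen and Shamir [14], for a fully corrective low-rank method, and of Richtárik and Takáč [13], who compare randomized block coordinate steps with a damped step towards the solution. Our contribution is to observe that this idea alone proves convergence in the setting of [1], and that it leads to the optimal one-step constant.

Section 2 contains the statement and the complete proof. Section 3, which that proof does not use, gives the optimal bound for the angles and an example. Some remarks close the note.

## 2 Definitions and Statement of Main Result

Fix positive integers $N_1,\dots,N_d$ and put $N=N_1\cdots N_d$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for both the Euclidean norm and the induced matrix norm. The condition number of an invertible $A\in\mathbb R^{N\times N}$ is $\kappa=\|A\|\,\|A^{-1}\|\ge1$. With $\otimes$ the Kronecker product, let

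$$
\mathcal S_1=\{\mathbf x_1\otimes\cdots\otimes\mathbf x_d:\ \mathbf x_k\in\mathbb R^{N_k}\}\subset\mathbb R^N .
$$

This set is closed under multiplication by scalars. It contains the standard basis vectors of $\mathbb R^N$, since they are Kronecker products of standard basis vectors.

Given $\mathbf f\in\mathbb R^N$, the Greedy Rank-One Update Algorithm starts from $\mathbf u_0=\mathbf y_0=\mathbf 0$ and $\mathbf r_0=\mathbf f$. For $n\ge1$ it takes

$$
\mathbf y_n\in\operatorname*{argmin}_{\mathbf y\in\mathcal S_1}\|\mathbf r_{n-1}-A\mathbf y\|, \tag{1}
$$

$$
\mathbf u_n=\mathbf u_{n-1}+\mathbf y_n,\qquad \mathbf r_n=\mathbf f-A\mathbf u_n=\mathbf r_{n-1}-A\mathbf y_n. \tag{2}
$$

The greedy rank, denoted by $\operatorname{rank}^G_\otimes(A^{-1}\mathbf f)$ in [1], is

$$
R=\min\{j\ge1:\mathbf y_j=\mathbf 0\}-1,
$$

with $R=\infty$ if no update vanishes. Indices are always finite integers.

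**Theorem 1** *Let $\mathbf f\in\mathbb R^N$ and let $A\in\mathbb R^{N\times N}$ be invertible. For every choice of the minimizers in (1), the sequence $\{\|\mathbf r_n\|\}_{n=0}^{R}$ is strictly decreasing and*

$$
A^{-1}\mathbf f=\lim_{n\to\infty}\mathbf u_n=\sum_{j=0}^{R}\mathbf y_j. \tag{3}
$$

*For $1\le n\le R$ we have*

$$
\frac{\|\mathbf r_n\|}{\|\mathbf r_0\|}=\prod_{j=1}^n\sin\theta_j,
\qquad\text{where}\quad
\theta_j=\arccos\frac{\langle\mathbf r_{j-1},A\mathbf y_j\rangle}{\|\mathbf r_{j-1}\|\,\|A\mathbf y_j\|}. \tag{4}
$$

*Here $\theta_j\in(0,\pi/2)$ for $1\le j<R$, and $\theta_R=0$ if $1\le R<\infty$. In addition, for all $n\ge1$,*

$$
\|\mathbf r_n\|^2\le\Big(1-\frac1{N\kappa^2}\Big)\|\mathbf r_{n-1}\|^2. \tag{5}
$$

This statement differs from Theorem 1 of [1] in two ways. First, (5) is not stated there. Second, [1] asserts $\theta_j\in(0,\pi/2)$ also for $j=R<\infty$. That cannot hold, because (3) then gives $\mathbf r_R=\mathbf 0$, so one of the sines in (4) must vanish. For instance, $A=I$ and $\mathbf 0\ne\mathbf f\in\mathcal S_1$ give $R=1$ and $\theta_1=0$.

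We first check that (1) can always be carried out.

**Lemma 1** *If $A$ is invertible and $\mathbf b\in\mathbb R^N$, then $\|\mathbf b-A\mathbf y\|$ attains its minimum over $\mathbf y\in\mathcal S_1$.*

*Proof* Write $\mathbf y=t\,\mathbf x_1\otimes\cdots\otimes\mathbf x_d$ with unit vectors $\mathbf x_k$ and $t=\|\mathbf y\|$. If $t>T:=2\|A^{-1}\|\,\|\mathbf b\|$, then $\|A\mathbf y\|>2\|\mathbf b\|$, so $\mathbf y$ does worse than $\mathbf 0$. It remains to minimize a continuous function of $(t,\mathbf x_1,\dots,\mathbf x_d)$ over the product of $[0,T]$ and $d$ unit spheres, which is compact. $\square$

### Proof of Theorem 1

*The inequality.* Put $\mathbf r=\mathbf r_{n-1}$ and write $A^{-1}\mathbf r=\mathbf z_1+\dots+\mathbf z_N$, where $\mathbf z_i\in\mathcal S_1$ keeps the $i$-th entry of $A^{-1}\mathbf r$ and is zero elsewhere. Then

$$
\sum_{i=1}^N A\mathbf z_i=\mathbf r,\qquad
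\sum_{i=1}^N\|A\mathbf z_i\|^2\le\|A\|^2\|A^{-1}\mathbf r\|^2\le\kappa^2\|\mathbf r\|^2 .
$$

Take $t=\kappa^{-2}$. Each $t\mathbf z_i$ is a competitor in (1), so expanding the squares gives

$$
N\|\mathbf r_n\|^2\le\sum_{i=1}^N\|\mathbf r-tA\mathbf z_i\|^2\le(N-2t+t^2\kappa^2)\|\mathbf r\|^2=(N-\kappa^{-2})\|\mathbf r\|^2 .
$$

This is (5). Hence $\mathbf r_n\to\mathbf 0$ and $\mathbf u_n=A^{-1}(\mathbf f-\mathbf r_n)\to A^{-1}\mathbf f$.

*The greedy rank.* If $\mathbf r_{n-1}\ne\mathbf 0$, then (5) gives $\|\mathbf r_n\|<\|\mathbf r_{n-1}\|$, and so $\mathbf y_n\ne\mathbf 0$. If $\mathbf r_{n-1}=\mathbf 0$, then (5) gives $\mathbf r_n=\mathbf 0$, and so $\mathbf y_n=\mathbf 0$. Thus $R$ is the first index at which the residual vanishes, or $\infty$ if there is none, and all later updates are zero. The strict decrease and (3) follow.

*The angles.* Let $1\le j\le R$. All multiples of $\mathbf y_j$ are competitors in (1), so $A\mathbf y_j\neq\mathbf 0$ is the point of the line $\mathbb R A\mathbf y_j$ nearest to $\mathbf r_{j-1}$. Therefore $\mathbf r_{j-1}=A\mathbf y_j+\mathbf r_j$ is an orthogonal sum, and

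$$
\cos\theta_j=\frac{\|A\mathbf y_j\|}{\|\mathbf r_{j-1}\|}>0,\qquad
\sin\theta_j=\frac{\|\mathbf r_j\|}{\|\mathbf r_{j-1}\|}. \tag{6}
$$

The product of the sines telescopes to (4). Moreover $\theta_j<\pi/2$, and $\theta_j=0$ exactly when $\mathbf r_j=\mathbf 0$, that is, when $j=R$. $\square$

## 3 The Optimal One-Step Bound for the Angles

The constant in (5) was chosen to keep the proof short. With better competitors, the same argument gives the best possible constant.

Let $K=\{\mathbf z\in\mathcal S_1:\|\mathbf z\|=1\}$. This set is compact, being a continuous image of a product of spheres. The *best rank-one approximation ratio* of Qi [12] is

$$
\alpha=\min_{\|\mathbf x\|=1}\ \max_{\mathbf z\in K}\ \langle\mathbf x,\mathbf z\rangle . \tag{7}
$$

It depends only on $N_1,\dots,N_d$, and Uschmajew [15] has used it to study rank-one truncations of steepest descent directions.

It is well known that $\alpha\ge m^{-1/2}$, where $m=N/\max_kN_k$, with equality when $d=2$ (see [9, (1.9) and (1.10)]). Indeed, a unit vector $\mathbf x$ is the sum of its $m$ fibers in the longest direction, which are mutually orthogonal elements of $\mathcal S_1$. The largest fiber $\mathbf z$ satisfies $\langle\mathbf x,\mathbf z/\|\mathbf z\|\rangle=\|\mathbf z\|\ge m^{-1/2}$.

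**Theorem 2** *Under the assumptions of Theorem 1, for $1\le j\le R$,*

$$
\tan\theta_j\le\kappa\sqrt{\alpha^{-2}-1}. \tag{8}
$$

*In particular, $\tan\theta_j\le\kappa\sqrt{m-1}$. For all $N_1,\dots,N_d$ with $N\ge2$ and every $\kappa\ge1$, there are a symmetric positive definite matrix $A$ with condition number $\kappa$ and a vector $\mathbf f\neq\mathbf 0$ for which (8) is an equality at $j=1$.*

*Proof* The convex hull of $K$ is compact, and it contains every vector $\mathbf v$ of norm $\alpha$. Otherwise a separating hyperplane would give a unit vector $\mathbf g$ with

$$
\langle\mathbf g,\mathbf v\rangle>\max_{\mathbf z\in K}\langle\mathbf g,\mathbf z\rangle\ge\alpha=\|\mathbf v\|,
$$

which is impossible. (This is the known duality between the spectral and nuclear norms; see [9, (1.7)].)

Put $\mathbf r=\mathbf r_{j-1}$ and $\mathbf x=A^{-1}\mathbf r\ne\mathbf 0$. Taking $\mathbf v=\alpha\mathbf x/\|\mathbf x\|$ and rescaling, we obtain a finite convex combination $\mathbf x=\sum_ip_i\mathbf z_i$ with $\mathbf z_i\in\mathcal S_1$ and $\|\mathbf z_i\|=\|\mathbf x\|/\alpha$. Thus

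$$
\sum_ip_i(\mathbf z_i-\mathbf x)=\mathbf 0,\qquad
\sum_ip_i\|\mathbf z_i-\mathbf x\|^2=(\alpha^{-2}-1)\|\mathbf x\|^2 .
$$

Let $c=\kappa^2(\alpha^{-2}-1)$ and $t=1/(1+c)$. Since $\mathbf r-tA\mathbf z_i=(1-t)\mathbf r-tA(\mathbf z_i-\mathbf x)$, comparison with the $t\mathbf z_i$ gives

$$
\begin{aligned}
\|\mathbf r_j\|^2\le\sum_ip_i\|\mathbf r-tA\mathbf z_i\|^2
&=(1-t)^2\|\mathbf r\|^2+t^2\sum_ip_i\|A(\mathbf z_i-\mathbf x)\|^2\\
&\le\big((1-t)^2+ct^2\big)\|\mathbf r\|^2=\frac{c}{1+c}\,\|\mathbf r\|^2 .
\end{aligned}
$$

By (6), this means $\sin^2\theta_j\le c/(1+c)$, which is (8).

For the case of equality, let $\mathbf f$ be a unit vector attaining the minimum in (7), and set

$$
A=\kappa I-(\kappa-1)\mathbf f\mathbf f^T .
$$

This matrix fixes $\mathbf f$ and multiplies the nonzero subspace $\mathbf f^\perp$ by $\kappa$. It is therefore symmetric positive definite with condition number $\kappa$.

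Write $\mathbf y_1=a\mathbf f+\mathbf w$ with $\mathbf w\perp\mathbf f$. Then $A\mathbf y_1=a\mathbf f+\kappa\mathbf w$, and $a>0$ because $\theta_1<\pi/2$. The choice of $\mathbf f$ gives $a\le\alpha\|\mathbf y_1\|$. Consequently

$$
\tan\theta_1=\frac{\kappa\|\mathbf w\|}{a}
=\kappa\sqrt{\frac{\|\mathbf y_1\|^2}{a^2}-1}\ \ge\ \kappa\sqrt{\alpha^{-2}-1},
$$

and equality holds in (8). $\square$

**Example 1** Let $d=2$, $N_1=N_2=m$ and $A=I$. Identify $\mathbb R^N$ with the $m\times m$ matrices under the Frobenius norm, and let $\mathbf f$ be the identity matrix. The best rank-one approximations of a nonzero orthogonal projector are the matrices $\mathbf v\mathbf v^T$ with $\mathbf v$ a unit vector in its range. Hence $\mathbf r_j$ is an orthogonal projector of rank $m-j$ for $0\le j\le m$. It follows that $R=m$ and

$$
\tan\theta_j=\sqrt{m-j},\qquad 1\le j\le m .
$$

The first angle attains (8), and the last one is zero.

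## 4 Concluding Remarks

Once the minimizers exist, the proof of Theorem 1 uses only two properties of $\mathcal S_1$: it is closed under scalar multiplication, and it contains an orthonormal basis. The proof therefore applies unchanged to any set of updates with these properties for which the minima in (1) are attained.

The argument is finite-dimensional, as is the theorem of [1], and it does not replace Jones's argument in general Hilbert spaces. It concerns the exact minimization (1), and gives no guarantee for updates that are only stationary points found by alternating least squares. Finally, Theorem 2 is optimal for a single step. We do not claim that it gives the optimal rate over many steps.

## References

Numbered results in [3], [8] and [9] refer to the arXiv versions.

1. A. Ammar, F. Chinesta and A. Falcó. *On the convergence of a Greedy Rank-One Update Algorithm for a class of linear systems*. Arch. Comput. Methods Eng. **17** (2010), pp. 473–486.
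2. A. R. Barron. *Universal approximation bounds for superpositions of a sigmoidal function*. IEEE Trans. Inform. Theory **39** (1993), pp. 930–945.
3. E. Cancès, V. Ehrlacher and T. Lelièvre. *Convergence of a greedy algorithm for high-dimensional convex nonlinear problems*. Math. Models Methods Appl. Sci. **21** (2011). arXiv:1004.0095.
4. M. Griebel and P. Oswald. *Greedy and randomized versions of the multiplicative Schwarz method*. Linear Algebra Appl. **437** (2012), pp. 1596–1610.
5. L. K. Jones. *On a conjecture of Huber concerning the convergence of projection pursuit regression*. Ann. Statist. **15** (1987), pp. 880–882.
6. L. K. Jones. *A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training*. Ann. Statist. **20** (1992), pp. 608–613.
7. C. Le Bris, T. Lelièvre and Y. Maday. *Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations*. Constr. Approx. **30** (2009). arXiv:0811.0474.
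8. D. Leventhal and A. S. Lewis. *Randomized methods for linear constraints: convergence rates and conditioning*. Math. Oper. Res. **35** (2010). arXiv:0806.3015.
9. Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew. *On orthogonal tensors and best rank-one approximation ratio*. SIAM J. Matrix Anal. Appl. **39** (2018). arXiv:1707.02569.
10. S. Mallat and Z. Zhang. *Matching pursuits with time-frequency dictionaries*. IEEE Trans. Signal Process. **41** (1993), pp. 3397–3415.
11. G. Pisier. *Remarques sur un résultat non publié de B. Maurey*. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Palaiseau.
12. L. Qi. *The best rank-one approximation ratio of a tensor space*. SIAM J. Matrix Anal. Appl. **32** (2011), pp. 430–442.
13. P. Richtárik and M. Takáč. *Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function*. Math. Program. **144** (2014), pp. 1–38.
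14. S. Shalev-Shwartz, A. Gonen and O. Shamir. *Large-scale convex minimization with a low-rank constraint*. Proc. ICML (2011). arXiv:1106.1622.
15. A. Uschmajew. *Some results concerning rank-one truncated steepest descent directions in tensor spaces*. Proc. International Conference on Sampling Theory and Applications (2015).
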